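# On endorsing the conclusions of Default Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehmann observed that the lexicographic closure of a set of defaults may change when one of its own conclusions is added to the set. He argued that any presumptive reading of defaults must share this sensitivity. We measure its extent for every preferential, consistency preserving closure that extends both rational closure and Poole's inference. Let $D$ be a finite set of defaults, and let $(a:b)$ be a default consistent with $D$ whose antecedent has rank at least two. Let $g$ be the amount by which adding $(a:b)$ to $D$ would raise this rank. One can make $(a:b)$ entailed by successively adding $g+5$ defaults, which may mention new variables, each entailed at the time it is added. Fewer than $g$ never suffice. Every conclusion from such an antecedent is therefore either preferentially entailed or reversible. For the lexicographic closure this dichotomy holds at rank one too, and we determine exactly how much better another closure of the class can do there.

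## 1 Plan of this paper

Section 2 presents the question and the results. Section 3 recalls ranks, defines the closures to be studied and reviews earlier work. Section 4 defines endorsements. Section 5 studies a single endorsement and derives the lower bound. Section 6 contains the main construction and the upper bound. Section 7 shows that the one obstacle left open by this construction is real. Section 8 is devoted to the lexicographic closure, first with new variables and then in a fixed language. Section 9 treats closures that need not extend Poole's inference. Section 10 gives examples, and Section 11 concludes.

## 2 Introduction

Lehmann [10] introduced the lexicographic closure so that exceptional subclasses could inherit generic properties. Rational closure denies them this inheritance, but it is unchanged when its own conclusions are added to the defaults [11, Section 5.5]. Two examples at the end of [10, Section 8] show that the lexicographic closure lacks this invariance: adding an entailed default may create a conclusion or remove one. Lehmann regards this as a probable drawback, and suggests that no presumptive treatment of defaults escapes it.

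These examples leave open how much is at stake. One might hope that a conclusion can be suspended but not reversed, that the rational closure at least is safe, or that a better construction would be much harder to disturb. The first hope is easily dismissed.

**Example 1 (Wingless Penguins).** Take Lehmann's set
$$D=\{(b:w),\ (b:f),\ (p:b),\ (p:\neg f)\}.$$
Its lexicographic closure contains $(p:w)$: penguins inherit wings. It also contains $(:\neg p)$. Add this default. The new set entails $(b\wedge\neg f\wedge w:\neg p)$, since making $p$ true in this situation only adds a violation. Add this default too. Now $p\wedge w$ has rank two and $p\wedge\neg w$ has rank one, so $(p:\neg w)$ is entailed.

Call the addition of an entailed default an *endorsement*. We study endorsements for all preferential, consistency preserving closures that contain rational closure and Poole's inference. These will be called *presumptive*. All sets of defaults are finite and consistent, in the sense that each default has a finite rank. Endorsed defaults may mention new variables, unless the contrary is stated. Let $(a:b)$ be consistent with $D$, and let $g$ be the amount by which adding it would raise the rank of $a$.

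1. If $a$ has rank at least two, then, for every presumptive closure, the least number of endorsements that makes $(a:b)$ entailed is between $g$ and $g+5$ (Theorems 1 and 2). Thus no presumptive closure resists for more than five steps longer than the lexicographic closure.
2. If $a$ has rank one, the same bounds hold unless $(a:b)$ is *blocked*, a condition on the sets of defaults violated by models of rank one. There is a rational presumptive closure under which no blocked default is ever obtained (Theorem 3).
3. The lexicographic closure lacks this protection. We compute its number of endorsements at rank one to within four (Theorem 4). Among its conclusions from exceptional antecedents, only the preferentially entailed ones survive all endorsements (Corollary 1).
4. In a fixed finite language, if differently written copies of a default are allowed, endorsements can turn the lexicographic closure into any consistency preserving rational extension of $D$ that has the same most normal models (Theorem 5).

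## 3 Presumptive Reasoning

### 3.1 Ranks

Except in Section 8.2, there are infinitely many propositional variables. A formula is identified with its set of models. A default $d=(a:b)$ always has a satisfiable antecedent, and $(:b)$ abbreviates $(\mathbf{true}:b)$. The models of $V(d)=a\wedge b$ *verify* $d$, and those of $F(d)=a\wedge\neg b$ *violate* it. For disjoint $V$ and $F$ we write $[V,F]$ for the default $(V\vee F:V)$.

The set of defaults of $D$ violated by a model $m$ is denoted by $D(m)$. The model is *normal* if $D(m)=\emptyset$.

A *ranking* $\lambda$ maps models to natural numbers and depends on finitely many variables. We write $\lambda(X)$ for its minimum on $X$, with $\lambda(\emptyset)=\infty$. It *satisfies* $d$ if $\lambda(V(d))<\lambda(F(d))$. A finite set $D$ is *consistent* if some ranking satisfies all its members. A default $d$ is *compatible* with $D$ if $D\cup\{d\}$ is consistent.

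We use the following standard facts [1, 5, 11, 12].

- $D$ is consistent iff all its defaults have finite rank. In that case there is a pointwise least ranking $\kappa_D$ satisfying $D$. The rank of a formula $a$ is $\kappa_D(a)$, the rank of $d\in D$ is $\kappa_D(V(d))$, and
$$\kappa_D(m)=\max\big(\{0\}\cup\{1+\kappa_D(V(d)) : d\in D(m)\}\big). \tag{1}$$
- The rational closure $\overline D$ of a consistent $D$ is the set of defaults satisfied by $\kappa_D$.
- A consistent $D$ preferentially entails $(a:b)$ iff $(a:\neg b)$ is not compatible with $D$.

Consequently, adding defaults never lowers a rank. By (1), the values of $\kappa_D$ form an initial segment of the natural numbers.

### 3.2 The closures considered

**Definition 1.** A *presumptive closure* assigns to each consistent $D$ a set $C(D)$ of defaults, said to be *entailed* by $D$, such that:

- **(C1)** $C(D)$ is a preferential relation and contains no default $(a:\mathbf{false})$;
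- **(C2)** $\overline D\subseteq C(D)$;
- **(C3)** $d\in C(D)$ whenever for each $m\in F(d)$ there is $m'\in V(d)$ with $D(m')\subsetneq D(m)$.

Condition (C1) is consistency preservation together with a weakening of the rationality required in [10]. Condition (C2) is taken from Thesis 5.25 of [11]. Condition (C3) asks for the skeptical conclusions of Poole's system [13]. It is the weaker of the two ways of preferring fewer violations that are compared in [10, Section 8].

A strict partial ordering of the models that depends only on the sets $D(m)$ defines a relation: $[V,F]$ is accepted iff every model of $F$ has a model of $V$ below it. We obtain a presumptive closure if $m$ is below $m'$ whenever $\kappa_D(m)<\kappa_D(m')$ or $D(m)\subsetneq D(m')$. Three known constructions have this form.

- The *lexicographic closure* $D^l$ [2, 10] counts the violated defaults of each rank. It puts $m\prec m'$ if $m$ has the smaller count at the highest rank where the counts differ.
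- The *multipreference closure* [4], or *system W* [9], looks at the highest rank where $D(m)$ and $D(m')$ differ, and requires strict inclusion there.
- Ranking each model by its height in the ordering of system W gives a rational closure operation, considered in [4]. We call it the *height closure*.

**Lemma 1.** Let $C$ be presumptive.

1. If $[V,F]\in C(D)$, then $V\ne\emptyset$ and $\kappa_D(V)\le\kappa_D(F)$.
2. Suppose that, for every $m\in F$, either $\kappa_D(V)<\kappa_D(m)$ or some $m'\in V$ has $D(m')\subsetneq D(m)$. Then $[V,F]\in C(D)$.

**Proof.** If the conclusion of the first part failed, (C2) would give $[F,V]\in C(D)$. The rule And would then contradict (C1). For the second part, let $F_1$ consist of the models of $F$ of rank greater than $\kappa_D(V)$. We have $[V,F_1]$ by (C2) and $[V,F\setminus F_1]$ by (C3). Apply the rule Or. ∎

### 3.3 Related Work

The closest precedent is the pair of examples in [10] already mentioned. Weydert's exceptional inheritance paradox [14] shows that inheritance to exceptional subclasses, representation independence and invariance under equivalence of whole sets of defaults cannot all be had. Heyninck, Booth, Meyer and Spiegel [6] distinguish several notions of equivalence between sets of defaults, and determine which inference operators respect them. Booth and Varzinczak [3] discuss invariance under entailed defaults for closures weaker than rational closure. For inheritance networks, the effect of adding a supported link was examined, under the name of stability, by Horty, Thomason and Touretzky [7].

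These works ask whether an invariance property holds. We ask which conclusions can be reached when it fails, and in how many steps. We know of no earlier answer to either question, even for the lexicographic closure.

## 4 What is an endorsement?

A reasoner may record one of its conclusions as a default. The same happens when an expert approves the conclusion and enters it in the knowledge base. In either case the new default says only what was already accepted.

**Definition 2.** A *development* of $D$ of length $n$, under $C$, is the last member of a sequence $D=D_0,D_1,\dots,D_n$ in which $D_{t+1}=D_t\cup\{e_t\}$ and $e_t\in C(D_t)$. Each step is an *endorsement*. The *price* $\pi_C(D,d)$ is the least length of a development that entails $d$, or $\infty$ if there is none.

Lemma 2 will show that developments of a consistent set are consistent, so the definition makes sense.

**Definition 3.** If $d=(a:b)$ is compatible with $D$, its *gap* is
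$$g=\kappa_{D\cup\{d\}}(a)-\kappa_D(a).$$

The price involves a search through infinitely many developments and depends on $C$. The gap is found by computing two ranks.

## 5 Single endorsements

**Lemma 2.** Let $D$ be consistent, $V\neq\emptyset$ and $i=\kappa_D(V)\le\kappa_D(F)$. Then $E=D\cup\{[V,F]\}$ is consistent, $\kappa_E\le\kappa_D+1$ and $\kappa_E(V)=i$. If $i<\kappa_D(F)$, then $\kappa_E=\kappa_D$.

**Proof.** Obtain $\lambda$ from $\kappa_D$ by adding one on the set of models that belong to $F$ or have rank greater than $i$. If a model is raised, so is every model of greater rank. Hence $\lambda$ preserves all strict comparisons of $\kappa_D$ and satisfies $D$. Also $\lambda(V)=i<\lambda(F)$. Therefore $\kappa_D\le\kappa_E\le\lambda$. If $i<\kappa_D(F)$, then $\kappa_D$ itself satisfies $E$. ∎

By Lemma 1, this applies to every endorsement.

**Theorem 1.** Let $C$ be presumptive and $D$ consistent. If $\pi_C(D,d)$ is finite, then $d$ is compatible with $D$ and $\pi_C(D,d)\ge g$.

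**Proof.** Let $d=(a:b)$ be entailed by a development $E$ of length $n$. By Lemma 2, $E\cup\{d\}$ is consistent and gives $a$ the same rank as $E$ does. So $D\cup\{d\}$ is consistent, and
$$\kappa_{D\cup\{d\}}(a)\le\kappa_{E\cup\{d\}}(a)=\kappa_E(a)\le\kappa_D(a)+n. \qquad ∎$$

## 6 Interacting endorsements

### 6.1 Introduction and statement

**Definition 4.** A default $d$ whose antecedent has rank one is *blocked* in $D$ if there is a model $m$ of rank one such that every $m'$ with $\emptyset\ne D(m')\subseteq D(m)$ violates $d$. No other default is blocked.

**Theorem 2.** Let $C$ be presumptive and let $d=(a:b)$ be compatible with $D$. Suppose that $a$ has rank at least two, or that it has rank one and $d$ is not blocked. Then
$$\pi_C(D,d)\le g+5.$$

The plan is to declare the violators of $d$ less normal than a certain set of models, and then to raise the rank of that set. An endorsement can raise a rank by using a preference between two models of equal rank. This preference is used up, since the two models no longer share a rank. Creating each such preference by a separate endorsement would cost about $2g$ steps. We shall instead use a block of four endorsements, each of which raises the rank, and which together recreate the preferences they consume.

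If $d\in\overline D$, its price is zero. For the rest of this section we assume $d\notin\overline D$, and put
$$V=V(d),\quad F=F(d),\quad k=\kappa_D(a),\quad \rho=\kappa_{D\cup\{d\}},\quad r=\rho(a).$$
Then $\kappa_D(F)=k$ and $\rho(V)=r<\rho(F)$. Put also
$$\ell=\max(1,k-1),\qquad h=r-\ell,\qquad B=\{m\notin F:\kappa_D(m)=\ell\}.$$
Thus $h=g+1$ if $k\geq 2$, and $h=g$ if $k=1$. The next two lemmas need $k\ge1$, but they hold whether or not $d$ is blocked.

**Lemma 3.** The set $B$ is not empty, and $\rho$ has the constant value $\ell$ on $B$.

**Proof.** If $k\ge2$, there is a model of rank $k-1$, and it lies outside $F$. If $k=1$, take $m$ with $\rho(m)=1$. It lies outside $F$, because $\rho(F)>r\ge1$. It therefore violates a default of $D$. So $1\le\kappa_D(m)\le\rho(m)$, and $m\in B$.

Let $S=B\cup\{m:\kappa_D(m)<\ell\}$. Then $\kappa_D\le\ell$ on $S$ and $\kappa_D\ge\ell$ outside $S$. Let $\lambda$ be $\kappa_D$ on $S$ and $\rho+\ell+1$ outside $S$. We claim that $\lambda$ satisfies $D\cup\{d\}$.

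Take $e\in D$. If $V(e)$ meets $S$, then $\lambda(V(e))=\kappa_D(V(e))\le\ell$, and every model of $F(e)$ has a larger value. If $V(e)$ misses $S$, then $\kappa_D(F(e))>\ell$, so $F(e)$ misses $S$ too. In this case $\lambda$ satisfies $e$ because $\rho$ does. As for $d$, the set $F$ misses $S$. Either $V$ meets $S$, and $\lambda(V)\le\ell<\lambda(F)$, or we may again use $\rho$.

Hence $\kappa_D\le\rho\le\lambda$, and both outer terms equal $\ell$ on $B$. ∎

### 6.2 The ladder

Call the variables of $D$ and $d$ *old*. Let $M=h+8$, and let $z_0,\dots,z_M$ be satisfiable, pairwise incompatible formulas in new variables. Put
$$X_j=B\wedge z_j,\qquad X_{\ge j}=X_j\vee\dots\vee X_M.$$
A *penalty* is a default $[y\wedge\neg F,F]$, where $y$ is a further new variable, different for each penalty. A penalty has rank zero and belongs to the rational closure. By Lemma 2, any number of penalties may be endorsed, starting from $D$, without changing any rank.

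**Lemma 4.** Let $K$ be a finite, possibly empty, set of penalties such that $[X_M,F]\in C(D\cup K)$. Then $D\cup K$ has a development of length $h+4$ whose rational closure contains $d$.

**Proof.** First add $[X_M,F]$. Next add the three *markers*
$$(:\neg X_{\ge1}),\qquad(:\neg X_{\ge2}),\qquad(:\neg X_{\ge4}).$$
Then, for $s=0,4,8,\dots$, add the following *rungs* in order, stopping as soon as $h$ rungs have been added:
$$\begin{aligned}
e^s_1&=[X_{s+3},\ X_{\ge s+4}],\\
e^s_2&=[X_{s+1},\ X_{s+2}\vee X_{s+3}\vee X_{\ge s+5}],\\
e^s_3&=[X_{s},\ X_{s+1}\vee X_{s+3}\vee X_{\ge s+6}],\\
e^s_4&=[X_{s+2},\ X_{s+3}\vee X_{\ge s+8}].
\end{aligned}$$
We compute the ranks first, and then check that every addition is an endorsement.

*1. Ranks.* Let $E$ be the set obtained at any stage. Draw an arc from $i$ to $j$ if some rung of $E$ is verified by $X_i$ and violated by $X_j$. Arcs increase the index. Let $u(j)$ be the length of the longest path ending at $j$. A path uses at most one arc of each rung, so $u(j)\le h$. Also $u(0)=0$. We claim that
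$$\kappa_E(m)=\ell+u(j)\ \text{ for all } m\in X_j,\qquad\text{and}\qquad \kappa_E(V)\le r. \tag{2}$$

The inequality $\kappa_E(m)\ge\ell+u(j)$ follows by induction along a path. For the rest, let $\lambda$ be $\ell+u(j)$ on each $X_j$, and $\rho$ elsewhere. By Lemma 3, $\lambda\ge\rho$, with equality on the models of $z_0$. So $\lambda$ and $\rho$ agree on every formula in the old variables. In particular $\lambda$ satisfies $D$, $\lambda(V)=r$ and $\lambda(F)>r$.

The ranking $\lambda$ satisfies the rungs by the definition of $u$. It satisfies $[X_M,F]$ because $\lambda(X_M)\le\ell+h=r$. A model on which $\rho$ is zero and all penalty variables are true lies outside $B\cup F$. It has $\lambda$-value zero and verifies all penalties and markers. Their violators lie in $B\cup F$, where $\lambda\geq 1$. Hence $\lambda$ satisfies $E$, so $\kappa_E\le\lambda$, and (2) follows.

*2. The first four additions.* The first is an endorsement by hypothesis. Each marker is verified by the model of rank zero just described, and violated only by models of rank at least $\ell\ge1$. It therefore belongs to the rational closure when it is added.

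*3. The rungs.* Let $T_j$ be the set of markers and rungs, added so far, that are violated by $X_j$. A model of $X_j$ violates exactly $T_j$ and some defaults of $D$, and the latter depend only on the old variables. So, if $T_i\subsetneq T_j$, every model of $X_j$ violates strictly more than some model of $X_i$. By (2) and Lemma 1, a rung verified by $X_i$ is entailed provided that each $X_j$ violating it has
$$T_i\subsetneq T_j\quad\text{or}\quad u(i)<u(j). \tag{3}$$

We show by induction that, at the start of block $s$, we have $u(j)=s$ for all $j\ge s$, and
$$T_s\subsetneq T_{s+1}\subsetneq T_{s+2}=T_{s+3}\subsetneq T_{s+4}=\dots=T_M. \tag{4}$$
The markers ensure this for $s=0$. During the block, the values $u(j)-s$ change as follows.

| | $j=s$ | $s+1$ | $s+2$ | $s+3$ | $\ge s+4$ |
|---|---|---|---|---|---|
| at the start | 0 | 0 | 0 | 0 | 0 |
| after $e^s_1$ | 0 | 0 | 0 | 0 | 1 |
| after $e^s_2$ | 0 | 0 | 1 | 1 | 2 |
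| after $e^s_3$ | 0 | 1 | 2 | 2 | 3 |
| after $e^s_4$ | 0 | 1 | 2 | 3 | 4 |

Condition (3) holds just before each addition.

- For $e_1^s$, use $T_{s+3}\subsetneq T_j$ for $j\geq s+4$.
- For $e_2^s$, use $T_{s+1}\subsetneq T_{s+2}=T_{s+3}$, and the table for $j\ge s+5$.
- For $e_3^s$, use $T_s\subsetneq T_{s+1}$ and $T_s\subsetneq T_{s+3}$, and the table for $j\ge s+6$.
- For $e_4^s$, use $T_{s+2}\subsetneq T_{s+3}$, which holds because of $e_3^s$, and the table for $j\ge s+8$.

Over the whole block, $T_{s+4}$ gains the first rung and $T_{s+5}$ gains the first two. The sets $T_{s+6}$ and $T_{s+7}$ gain the first three, and the later sets gain all four. Together with the last row of the table, this is the induction hypothesis for $s+4$.

*4. Conclusion.* By the last column of the table, every rung increases $u(M)$ by one. For the final set $E$, therefore, $\kappa_E(X_M)=\ell+h=r$. Since $[X_M,F]\in E$, we have $\kappa_E(F)>r\ge\kappa_E(V)$. Thus $d\in\overline E$. ∎

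**Proof of Theorem 2.** If $k\ge2$, then $\kappa_D(X_M)=k-1<\kappa_D(F)$. Lemma 4 applies with $K=\emptyset$, and gives a development of length $h+4=g+5$.

If $k=1$, endorse one penalty. We use Lemma 1 to check that $[X_M,F]$ is now entailed. Since $X_M$ has rank one, only the models $m\in F$ of rank one need attention. As $d$ is not blocked, there is $m'\notin F$ with $\emptyset\ne D(m')\subseteq D(m)$. By (1), $m'\in B$, and we may choose its new variables so that $m'\in X_M$. The penalty is violated by $m$ and not by $m'$, which makes the inclusion strict. Lemma 4 applies, and the total length is $1+h+4=g+5$. ∎

## 7 Blocked defaults

Theorem 2 leaves one way of improving a presumptive closure on exceptional antecedents: it might never yield a blocked default. This can be achieved, even by a rational relation.

**Lemma 5.** Under each of the three closures of Section 3.2, an endorsement leaves the normal models unchanged. If a model $m$ has rank one and only normal models lie below it, then $m$ still has rank one after the endorsement.

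**Proof.** Nothing lies below a normal model, so a normal model violates no entailed default. A default has rank zero iff a normal model verifies it. Hence defaults of rank zero keep their rank. If $m$ violates the endorsed default, this default is verified below $m$, and so has rank zero too. Apply (1). ∎

**Theorem 3.** If $D$ is consistent and $d$ is blocked in $D$, then $d$ has infinite price under system W and under the height closure. Consequently, a default whose antecedent has positive rank has finite price under every presumptive closure iff it is compatible with $D$ and not blocked. The same is true with "every rational presumptive closure".

**Proof.** Let $m$ be as in Definition 4, and put
$$S=\{m':\emptyset\ne D(m')\subseteq D(m)\}\subseteq F(d).$$
We show by induction that $S$ contains a model of rank one for every development $E$, and that $E$ does not entail $d$. For $D$ itself, $m$ is such a model.

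Suppose $v\in S$ has rank one for $E$. Choose $v'$ such that $E(v')$ is inclusion-minimal subject to $\emptyset\ne E(v')\subseteq E(v)$. Then $v'$ has rank one for $E$. By Lemma 5 it is not normal for $D$, and $D(v')\subseteq D(v)$, so $v'\in S$.

In system W only normal models lie below $v'$. So $v'$ has height one, and the same is true in the height ordering. The antecedent of $d$ has no normal model and $v'$ violates $d$. Hence $E$ does not entail $d$. By Lemma 5, $v'$ still has rank one after the next endorsement.

The remaining claims follow from Theorems 1 and 2. ∎

## 8 Lexicographic closure

### 8.1 The price at rank one

The lexicographic closure counts violations, so a model of rank one can always be outweighed. The counts appear as an additional term in the price.

Let $d\notin\overline D$ be compatible with $D$ and have an antecedent of rank one. Among the models of rank one, let $\alpha$ be the least value of $|D(m)|$ outside $F(d)$, and $\beta$ the least value inside $F(d)$. The first exists by Lemma 3, and the second because $d\notin\overline D$. Put
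$$\mu=\max(0,\ \alpha-\beta+1).$$

**Theorem 4.** For such a default $d$, the price under the lexicographic closure satisfies
$$g+\mu\ \le\ \pi(D,d)\ \le\ g+\mu+4.$$

**Proof.** Endorse $\mu$ penalties. Some model of $X_M$ now violates only $\alpha$ defaults, all of rank zero. Every model of $F$ has rank at least two or violates at least $\beta+\mu>\alpha$ defaults. So $[X_M,F]$ is entailed, and Lemma 4 gives the upper bound.

For the lower bound we may, by Theorem 1, assume $\mu\ge1$. Consider any sequence of endorsements $D_0,D_1,\dots$. We show that, for $t\le\mu$, some model of $F$ has rank one for $D_t$ and violates at most $\beta+t$ of its defaults. This holds for $t=0$.

Suppose it holds for some $t<\mu$, and let $m$ be $\prec$-minimal in $F$ for $D_t$. Then $m$ has rank one and violates at most $\beta+t\le\alpha$ defaults. A model outside $F$ that has rank one for $D_t$ also has rank one for $D$, by Lemma 5, and so violates at least $\alpha$ defaults. Hence only normal models lie below $m$, and $D_t$ does not entail $d$. By Lemma 5, $m$ has rank one for $D_{t+1}$, where it violates at most $\beta+t+1$ defaults. This completes the induction.

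So $d$ is not entailed before step $\mu$, and its antecedent still has rank one for $D_\mu$. If the sequence eventually yields $d$, the gap of $d$ with respect to $D_\mu$ is at least $g$. Theorem 1, applied to $D_\mu$, requires $g$ further steps. ∎

**Corollary 1.** Let $D$ be consistent and $C$ presumptive. Suppose $a$ has rank at least two, or $C$ is the lexicographic closure and $a$ has rank at least one. If $D$ preferentially entails $(a:b)$, every development entails $(a:b)$. Otherwise, some development of length at most $|D|+5$ entails $(a:\neg b)$.

**Proof.** The closure of a development is a preferential relation containing $D$, which gives the first claim. In the other case $d=(a:\neg b)$ is compatible with $D$. We may assume $d\notin\overline D$, and Theorem 2 or Theorem 4 applies.

It remains to bound the length. Let $n_0$ be the number of defaults of rank zero in $D$. They keep rank zero in $D\cup\{d\}$, since no normal model satisfies $a$. In that set $d$ has rank $r$, so by (1) each of $1,\dots,r-1$ is the rank of some member of $D$. Hence $n_0+r-1\le|D|$. Finally $g\le r-1$ and, at rank one, $\mu\le\alpha\le n_0$. ∎

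If $a$ has rank zero, the lexicographic conclusions from $a$ are determined by the normal models and never change. We have thus found all the lexicographic conclusions that survive every endorsement.

### 8.2 A fixed language

In this subsection the variables form a fixed finite set. Defaults are syntactic objects, so differently written copies of a default count separately. Without new variables, and with no bound on length, we can prescribe the whole consequence relation.

**Theorem 5.** Let $\lambda$ be a ranking that satisfies $D$, whose values form an initial segment, and which is zero exactly on the normal models of $D$. Under the lexicographic closure, $D$ has a development $E$ in the same language such that $\kappa_E=\lambda$ and $E^l$ is the set of defaults satisfied by $\lambda$. Conversely, the lexicographic closure of every development of $D$ is defined by such a ranking.

**Proof.** For the converse, number the levels of $\prec$ and use Lemma 5.

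Let $L_0,\dots,L_n$ be the levels of $\lambda$. We construct successive developments $E_0=D,E_1,\dots,E_n$ such that:

1. $\lambda$ satisfies $E_i$;
2. $\kappa_{E_i}\ge\min(\lambda,i+1)$;
3. for each $j\le i$, all models of $L_j$ have the same violation counts, rank by rank.

These hold for $i=0$. Suppose $E_{i-1}$ is given, and let $U$ be the union of the levels above $L_i$. For every superset of $E_{i-1}$ satisfied by $\lambda$, ranks equal $\lambda$ on $L_0\cup\dots\cup L_i$ and are at least $i$ on $U$. In particular, a default of rank less than $i$ keeps its rank.

For $j<i$ and $m\in L_i$, the default $[L_j,\{m\}]$ has rank $j$ and belongs to the rational closure. Endorse copies of these defaults until all models of $L_i$ have the same counts.

If $U\ne\emptyset$, endorse copies of $[L_{i-1},U]$, which also belongs to the rational closure. Continue until every model of $U$ violates more defaults of rank $i-1$ than the models of $L_i$ do. The latter violate no default of higher rank, so $[L_i,U]$ is now entailed. Endorse it.

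Call the result $E_i$. Every added default is satisfied by $\lambda$, and none is violated in a level below $L_i$. All models of $U$ now have rank at least $i+1$. So the three conditions hold.

For $E=E_n$ we have $\kappa_E=\lambda$, and models of equal rank have equal counts. The levels of $\prec$ are therefore exactly $L_0,\dots,L_n$. ∎

Suppose we also allow the inverse of an endorsement: the deletion of a default that is entailed by the remaining ones.

**Corollary 2.** In a fixed finite language, under the lexicographic closure, two consistent sets are connected by endorsements and such deletions iff they have the same normal models.

**Proof.** Necessity follows from Lemma 5. For sufficiency, let $c$ define the normal models of $D$. By Theorem 5, $\{(:c)\}$ has a development $E$ with $\kappa_E=\kappa_D$. By the last clause of Lemma 2, $D\cup E$ is a development of both $D$ and $E$. So $D$ is connected to $\{(:c)\}$, and so is any other consistent set with the same normal models. ∎

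These two operations thus preserve only the classical content of the material counterparts.

## 9 Closures that ignore presentation

Condition (C3) refers to the way the defaults are written, and one might try to escape by dropping it. Consider instead this very weak form of the presumption of independence, a consequence of the syntax splitting postulates of [8]:

- **(C3′)** if $D$ is consistent, $c$ is satisfiable and the variable $z$ occurs in neither, then $(c:z)\in C(D\cup\{(:z)\})$.

Reversals remain possible if unrelated defaults are present and several conclusions are added at once.

**Theorem 6.** Let $C$ satisfy (C2) and (C3′). Let $d=(a:b)$ be compatible with $D$, with $\kappa_D(a)\ge2$. Put $r=\kappa_{D\cup\{d\}}(a)$ and $D'=D\cup\{(:z_1),\dots,(:z_r)\}$, where the $z_i$ are new variables. There is a set $G\subseteq C(D')$ of $r$ defaults such that $D'\cup G$ is consistent and entails $d$.

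**Proof.** Let $c$ define the normal models of $D$, and put $c_i=\neg z_1\wedge\dots\wedge\neg z_i$. Let $G$ consist of $(c_i:z_{i+1})$ for $1\le i<r$, together with $[c\wedge c_r,F(d)]$. The former are entailed by (C3′). The last is entailed by (C2), since for $D'$ the formula $c\wedge c_r$ has rank one and $F(d)$ has rank at least two.

Let $\sigma(m)=0$ if all $z_i$ are true in $m$. Otherwise let $\sigma(m)=\max(\{1\}\cup\{i:m\models c_i\})$. The ranking $\rho=\kappa_{D\cup\{d\}}$ is zero on $c$. So $\max(\rho,\sigma)$ agrees with $\rho$ on old formulas, agrees with $\sigma$ on formulas in the $z_i$, and gives $c\wedge c_r$ the value $r$. It therefore satisfies $D'\cup G$, and $V(d)$ has rank at most $r$ for this set. By induction, $c_i$ has rank at least $i$. Hence $F(d)$ has rank greater than $r$, and (C2) yields $d$. ∎

## 10 Examples

Each inference in Example 1 is justified by Lemma 1. So, under every presumptive closure, the penguins inherit wings and are presumed wingless two endorsements later. The next example shows that the lower bound is attained for every positive gap, by the reversal of a conclusion of the rational closure.

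**Example 2 (The exact gap).** Fix $n\ge1$. Let $D$ consist of $(:p_i)$ for $1\le i\le n+1$, and of $(\neg x_1\wedge\dots\wedge\neg x_i:x_{i+1})$ for $0\le i\le n$. Let $a$ say that all the $p_i$ are false or all the $x_i$ are false. These two cases have ranks $1$ and $n+1$. So $(a:\neg p_1)\in\overline D$.

Endorse $(\neg p_1\wedge\dots\wedge\neg p_i:p_{i+1})$ for $i=1,\dots,n$, in this order. Each step is justified by (C3). The best models of each case now violate one default of each of the ranks $1,\dots,n$. At rank zero they violate $n+1$ defaults in the first case and one in the second. So the lexicographic closure contains $(a:p_1)$.

The gap of $(a:p_1)$ is at least $n$, because $\kappa_D(a\wedge p_1)=n+1$. By Theorem 1, its gap and its price both equal $n$.

**Example 3 (Swedes).** Let $D=\{(:p),(:q)\}$. Every presumptive closure contains $(\neg p:q)$. The opposite default $(\neg p:\neg q)$ is blocked, since all models that violate only $(:p)$ violate it. System W and the height closure will never yield it.

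The lexicographic closure yields it in two steps. Endorse $(:p\vee\neg q)$, and then $[p\wedge\neg q,\ \neg p\wedge q]$, which is now supported by a count of one against two. Afterwards $\neg p\wedge q$ has rank two and $\neg p\wedge\neg q$ has rank one.

## 11 Discussion

For the closures of Definition 1, Lehmann's suggestion that sensitivity is unavoidable holds in a strong form. From rank two upward, all of them can be led to the same conclusions, at prices that differ by at most five. At rank one they can differ. There the comparison by size gives up a protection that the height closure keeps while remaining rational.

The results also give a meaning to the numerical values of ranks, which rational closure uses only for comparisons. When $a$ has rank at least two, the gap of $(a:\neg b)$ measures, to within five, the number of endorsements needed to reverse the conclusion $(a:b)$. Preferential entailment is the case in which no number suffices.

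Some questions remain. We have not determined whether five is the best constant. Our general constructions endorse defaults with disjunctive antecedents, and a reasoner that records only Horn defaults may keep more of its conclusions. Sets containing defaults of infinite rank are not covered. Neither are systems that fail to extend rational closure, such as Maximal Entropy.

## References

[1] E. W. Adams. *The Logic of Conditionals*. Reidel, 1975.

[2] S. Benferhat, C. Cayrol, D. Dubois, J. Lang and H. Prade. Inconsistency management and prioritized syntax-based entailment. In *Proc. IJCAI*, 1993.

[3] R. Booth and I. Varzinczak. Conditional inference under disjunctive rationality. In *Proc. AAAI*, 2021.

[4] L. Giordano and V. Gliozzi. A reconstruction of multipreference closure. *Artificial Intelligence* 290, 2021. arXiv:1905.03855.

[5] M. Goldszmidt and J. Pearl. Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artificial Intelligence* 84:57–112, 1996.

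[6] J. Heyninck, R. Booth, T. Meyer and L.-P. Spiegel. An analysis of the role of syntax in inductive inference. In *Proc. KR*, pages 396–406, 2025.

[7] J. F. Horty, R. H. Thomason and D. S. Touretzky. A skeptical theory of inheritance in nonmonotonic semantic networks. *Artificial Intelligence* 42:311–348, 1990.

[8] G. Kern-Isberner, C. Beierle and G. Brewka. Syntax splitting = relevance + independence: new postulates for nonmonotonic reasoning from conditional belief bases. In *Proc. KR*, pages 560–571, 2020.

[9] C. Komo and C. Beierle. Nonmonotonic reasoning from conditional knowledge bases with system W. *Annals of Mathematics and Artificial Intelligence* 90:107–144, 2022.

[10] D. Lehmann. Another perspective on default reasoning. *Annals of Mathematics and Artificial Intelligence* 15:61–82, 1995. arXiv:cs/0203002.

[11] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55:1–60, 1992.

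[12] J. Pearl. System Z: a natural ordering of defaults with tractable applications to nonmonotonic reasoning. In *Proc. TARK*, pages 121–135, 1990.

[13] D. Poole. A logical framework for default reasoning. *Artificial Intelligence* 36:27–47, 1988.

[14] E. Weydert. System JLZ: rational default reasoning by minimal ranking constructions. *Journal of Applied Logic* 1:273–308, 2003.
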